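# Lower Bounds and Faster Algorithms for (min,+) Products of Inputs Decomposable into Monotone Subsequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the bounds of Lingas and Persson for inputs decomposable into monotone subsequences can be improved. Suppose that one $n$-dimensional integer vector splits into $m_a$ non-decreasing subsequences and another into $m_b$ non-increasing ones, and let $M=m_am_b$. Their bound for the $(\min,+)$ convolution is $\tilde O(Mn^{1.5})$. For $m_a,m_b\ge2$ and $M\le n/4$, we show that one such instance can encode an arbitrary $(\min,+)$ convolution of dimension $\Omega(\sqrt{Mn})$, and that straight-line programs over $\min$ and $+$ need $\Omega(Mn)$ additions. On the other hand, for polynomially bounded entries we give a randomized algorithm with expected time $\tilde O(Mn+M^{3/8}n^{1.5})$. For $M\ge n^{4/5}$ this is $\tilde O(Mn)$, and an improvement to $O((Mn)^{1-\epsilon})$ would solve the unrestricted $N$-dimensional problem in $O(N^{2-2\epsilon})$ time.

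For $n\times n$ matrices, with all subsequences monotone in the same direction and $M\le n$, one instance can encode an arbitrary $n\times M$ by $M\times n$ product. For polynomially bounded entries and $M\ge n^{0.949}$, we give a randomized algorithm with expected time $\tilde O(Mn^2)$.

## 1 Introduction

*$(\min,+)$ matrix product.* The $(\min,+)$ product of $n\times n$ integer matrices $A=(a_{i,k})$ and $B=(b_{k,j})$ has the entries $\min_k(a_{i,k}+b_{k,j})$. It was long conjectured to require essentially cubic time. Alman and Vassilevska Williams [2] recently refuted this conjecture (see also [15]), and the true exponent is unknown. We therefore state hardness results as reductions, which remain valid whatever that exponent is.

Suppose that each row of $A$ splits into at most $m_a$ subsequences and each column of $B$ into at most $m_b$, all non-decreasing or all non-increasing. Throughout the paper,
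$$M=m_am_b,\qquad m=\min\{m_a,m_b\}.$$
Lingas and Persson [13] compute the product of such matrices in $O(Mn^{2.569})$ time. They solve one extreme witness problem for each of $M$ Boolean matrix products. Faster witness algorithms lower the exponent, but the cost of finding witnesses is still paid $M$ times.

*Contributions on $(\min,+)$ matrix product.* We show that for $M\le n$ the problem contains the unrestricted $n\times M$ by $M\times n$ product. For polynomially bounded entries, we give a randomized algorithm that matches the naive cost $Mn^2$ of that product, up to logarithmic factors, once $M\ge n^{2\omega/5}$. Here $\omega$ is an upper bound on the exponent of matrix multiplication (see Preliminaries). The condition holds for $M\ge n^{0.949}$ by [1], and for $M\ge n^{0.901}$ by the recent preprint [14]. Table 1 summarizes the bounds.

| source | result | restriction |
|---|---|---|
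| [13] | $O(Mn^{2.569})$ | none |
| Theorem 1 | $\tilde O\big(Mn^2+(Mm)^{1/4}n^{2+\omega/4}+m^{1/2}n^{(3+\omega)/2}\big)$ | randomized, entries $n^{O(1)}$ |
| Theorem 2 | contains every $n\times M$ by $M\times n$ product | $M\le n$ |

**Table 1.** The $(\min,+)$ matrix product with all subsequences monotone in the same direction.

*$(\min,+)$ vector convolution.* The $(\min,+)$ convolution of $a=(a_0,\dots,a_{n-1})$ and $b=(b_0,\dots,b_{n-1})$ has the coordinates $\min_i(a_i+b_{k-i})$ for $k=0,\dots,2n-2$. Let $\gamma$ be the infimum of the exponents of randomized algorithms for this problem with polynomially bounded entries. By [2] and the reduction in [3], $\gamma<2$.

If $a$ splits into $m_a$ non-decreasing subsequences and $b$ into $m_b$ non-increasing ones, or *vice versa*, the convolution can be computed in $\tilde O(Mn^{1.5})$ time [13]. The closest later work is by Hajiaghayi, Mittal and Seddighin [10]. They obtain $\tilde O(M^{1/2}n^{1.5})$ expected time for entries in $\{0,\dots,O(n)\}$, and they allow subsequences of mixed directions.

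The case $m_a=m_b=2$ already contains the minimum witness problem. For that problem, the conditional lower bounds $n^{4/3-o(1)}$ for vectors [8] and $n^{7/3-o(1)}$ for matrices [7] were derived from hypotheses that [2] refutes. These bounds do not grow with $M$.

*Contributions on $(\min,+)$ convolution.* These are our main results. For $m_a,m_b\ge2$ and $M\le n/4$, we reduce an arbitrary convolution of dimension $\Omega(\sqrt{Mn})$ to a single restricted instance. The construction also yields an unconditional $\Omega(Mn)$ lower bound for straight-line programs over $\min$ and $+$. This bound is tight in that model.

For polynomially bounded entries, we complement the reduction with a randomized algorithm. Its bound is polynomially smaller than those of [13] and [10] whenever $n^{\epsilon}\le M\le n^{1-\epsilon}$. For example, at $m_a=m_b=n^{0.4}$ their bounds are $\tilde O(n^{2.3})$ and $\tilde O(n^{1.9})$. Ours is $\tilde O(n^{1.8})$, and the problem contains the unrestricted convolution of dimension $\Omega(n^{0.9})$. See Table 2.

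| source | result | restriction |
|---|---|---|
| [13] | $\tilde O(Mn^{1.5})$ | none |
| [10] | $\tilde O(M^{1/2}n^{1.5})$, also for mixed directions | randomized, entries $O(n)$ |
| Theorem 3 | $\tilde O\big(Mn+(Mm)^{1/4}n^{1.5}\big)$ | randomized, entries $n^{O(1)}$ |
| Theorem 4 | contains every convolution of dimension at most $\sqrt{Mn}/8$ | $m\ge2$, $M\le n/4$ |
| Theorem 5 | $\Omega(Mn)$ additions | as in Theorem 4; programs over $\min,+$ |

**Table 2.** The $(\min,+)$ convolution with the subsequences of the two vectors monotone in opposite directions.

For $m\ge2$ and $M=n^{\mu}$ with $4/5\le\mu<1$, the exponent of the restricted problem thus lies between $(1+\mu)\gamma/2$ and $1+\mu$. The two ends do not coincide, but they differ by at most $2-\gamma$, the saving possible for the unrestricted problem. For $\mu<4/5$ a larger gap remains.

*Techniques.* Our reductions apply the linear tilt from the hardness proofs in [13], whose vector version is credited there to Cassis, in two opposite directions. The resulting pattern is the extremal grid for the Erdős–Szekeres theorem [6]. The unconditional bound uses a classical exchange argument for semiring computations (cf. [11]).

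Our algorithms count solutions modulo a random prime and subtract the false ones, as in [5, 12]. Grouping the equal values of a subsequence and charging their spans to the prime appears in [10]. Combining Fredman's trick [9] with sampling appears, for example, in [4]. The new step is a dichotomy for each input entry. Either the entry is a candidate for few outputs, and we test them all, or its value can be expressed in many ways through an output and a subsequence of the other input. In the second case, a small random sample of subsequences suffices to find all its false solutions.

*Paper organization.* Section 2 collects definitions and tools. Section 3 treats the matrix product and Section 4 the convolution. In both, the algorithm precedes the lower bounds.

## 2 Preliminaries

We use a RAM with $O(\log n)$-bit words. In our algorithms, all entries are integers of absolute value $n^{O(1)}$, and $n$ is sufficiently large. The notation $\tilde O$ hides factors polylogarithmic in $n$. We let $\omega\le 5/2$ be any constant greater than the exponent of matrix multiplication, for instance $\omega=2.372$ [1].

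We call the subsequences in a decomposition *chains* and identify them with their sets of positions. The standard greedy method finds a decomposition into the fewest non-decreasing (or non-increasing) chains in $O(n\log n)$ time, so we may assume that decompositions are given.

In the *equality problem*, each output comes with an integer *target*, $c_{i,j}$ or $c_k$. We have to decide for each output whether it has a *witness*, that is, an index $k$ with $a_{i,k}+b_{k,j}=c_{i,j}$, or an index $i$ with $a_i+b_{k-i}=c_k$. The next three facts are standard.

**Fact 1** (cf. [15]). *The $(\min,+)$ product or convolution reduces to $O(\log n)$ equality problems with the same chains and polynomially bounded targets.*

Indeed, make the entries non-negative by adding a constant. Halve them, rounding down, and recurse. Halving preserves monotonicity. If an output for the halved entries is $c'$, then the true output is the smallest of $2c'$, $2c'+1$, $2c'+2$ that has a witness. Only the first two need to be tested.

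For a prime $p$, we say that two integers *collide* if they are different but congruent modulo $p$.

**Fact 2** (cf. Lemma 2.2 in [10]). *Let $P\ge2$ and let $p$ be a uniformly random prime in $[P,2P]$. Two fixed integers of absolute value $n^{O(1)}$ collide with probability $O(\log n/P)$. The prime can be sampled in $\tilde O(P)$ time.*

We store tables of items with integer keys sorted first by the key modulo $p$ and then by the key. The items whose keys collide with a given integer then form at most two ranges, which can be found in $O(\log n)$ time.

**Fact 3.** *After deleting any set of input entries, one can count for all outputs the remaining sums congruent to the target modulo $p$. This takes $\tilde O(pn^\omega)$ time for matrices and $\tilde O(pn)$ time for vectors.*

To see this, replace each remaining entry $e$ by the monomial $t^{e\bmod p}$ and each deleted entry by $0$. Then apply fast matrix multiplication or the FFT.

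A *run* is the non-empty set of all positions of one chain that carry a given value. We denote this value by $val(S)$, and the interval $[\min S,\max S]$ by $span(S)$. The runs of one chain have disjoint spans.

Consider two sequences $x$ and $y$, indexed by intervals of at most $n$ integers and decomposed into non-decreasing chains, and a target $c$. A position $k$ of $x$ *meets* a run $S$ of $y$ if
$$k\in span(S)\quad\text{and}\quad x_k+val(S)=c.$$
If $x_k+y_k=c$, then $k$ meets the run of $y$ containing it. A position may also meet a run to which it does not belong.

**Lemma 1.** *Let $X$ be a chain of $x$ and $Y$ a chain of $y$. The positions in $X$ meet at most one run of $Y$, and those that meet it form a segment of consecutive elements of $X$. The run and the segment can be found in $O(\log^2n)$ time.*

*Proof.* Suppose that $k,k'\in X$ meet runs $S,S'$ of $Y$, with $S$ preceding $S'$. Then $k<k'$, so $x_k+val(S)<x_{k'}+val(S')$, a contradiction. The positions meeting $S$ are those of $X\cap span(S)$ with value $c-val(S)$, and they are consecutive in $X$.

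Let $f(k)$ be the value of the last element of $Y$ at a position at most $k$, or $-\infty$ if there is none. Both $x_k$ and $f(k)$ are non-decreasing along $X$. By nested binary search, find the first $k_0\in X$ with $x_{k_0}+f(k_0)\ge c$. If some $k\in X$ meets $S$, then $k_0\le k$ and $x_k+f(k)=c$, which forces $f(k_0)=f(k)=val(S)$. This identifies the only possible run. Further binary searches give the segment. ∎

**Remark 1.** *Two families of $u$ and $u'$ intervals, each family pairwise disjoint, have at most $u+u'$ intersecting pairs.* Indeed, charge each pair to a member whose left endpoint lies in the other member. No interval is charged twice. For sorted families, merging lists the pairs in $O(1+u+u')$ time.

## 3 (min,+) matrix product

By reversing the inner index, we may assume that all chains are non-decreasing. By transposing, we may assume that $m_b=m$.

The algorithm in Fig. 1 solves the equality problem. Its parameters are an integer $Q\ge M$ and a number $P\ge2$. We put
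$$\tau=Q/M,\qquad \rho=\min\{1,\,5\ln n/Q\}.$$
A run is *short* if it has at most $\tau$ elements, and *long* otherwise.

First, the algorithm scans the short runs that are met. It also records, for each entry of $A$, up to $Q$ long runs that the entry meets. An entry with $Q$ records is *full*. The only witnesses that can remain undetected involve a full entry and a long run. These are counted modulo a prime, and the records are used to find the false solutions.

---

**Input:** $A$ and $B$ with their chains, and targets $c_{i,j}$.
**Output:** the pairs $(i,j)$ that have a witness.

1. For each $(i,j)$, each chain of row $i$ and each chain of column $j$, apply Lemma 1 with the target $c_{i,j}$. If a run $S$ is met, do the following.
   - If $S$ is short, test every $k\in S$ as a witness for $(i,j)$.
   - If $S$ is long, take every $k$ in the segment such that the entry $(i,k)$ is not yet full. Create the record $(i,k,S)$ and test $k$ as a witness for $(i,j)$.
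2. Sample each chain of each column of $B$ independently with probability $\rho$. For each column $j$ and sampled chain $Y$, build a table $T(j,Y)$. It contains the pairs $(S,S')$ with intersecting spans, where $S$ is a long run of column $j$ and $S'$ is a long run of $Y$. The key is $val(S)-val(S')$.
3. Independently choose a random prime $p\in[P,2P]$. For each $(i,j)$, compute the number $W_{i,j}$ of indices $k$ such that $(i,k)$ is full, $k$ belongs to a long run of column $j$, and $a_{i,k}+b_{k,j}\equiv c_{i,j}\pmod p$.
4. For each $(i,j)$, start with an empty set $F_{i,j}$. For each sampled chain $Y$, lying in column $j'$, retrieve the pairs $(S,S')\in T(j,Y)$ whose key collides with $c_{i,j}-c_{i,j'}$. For each retrieved pair, visit the records $(i,k,S')$ of full entries with $k\in span(S)$, and insert $k$ into $F_{i,j}$ if $k\in S$.
5. Report $(i,j)$ if Step 1 found a witness or $W_{i,j}>|F_{i,j}|$.

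**Fig. 1.** An algorithm for the equality problem for matrices.

---

Step 4 rests on the following form of Fredman's trick.

**Remark 2.** *Let $(i,k,S')$ be a record with $S'$ in column $j'$, and let $S$ be a run of column $j$. Since $a_{i,k}=c_{i,j'}-val(S')$, we have*
$$a_{i,k}+val(S)-c_{i,j}=\big(val(S)-val(S')\big)-\big(c_{i,j}-c_{i,j'}\big).$$

**Theorem 1.** *Let $A$ and $B$ be $n\times n$ matrices with polynomially bounded integer entries. Suppose that the rows of $A$ split into at most $m_a$ chains and the columns of $B$ into at most $m_b$ chains, all non-decreasing or all non-increasing. Their $(\min,+)$ product can be computed, with error probability at most $1/n$, in expected time*
$$\tilde O\big(Mn^2+(Mm)^{1/4}n^{2+\omega/4}+m^{1/2}n^{(3+\omega)/2}\big).$$
*For $M\ge n^{2\omega/5}$ this is $\tilde O(Mn^2)$.*

*Proof.* By Fact 1, it suffices to show that the algorithm in Fig. 1 meets the time bound and errs with probability $O(n^{-3})$.

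Call $k$ *false* for $(i,j)$ if it is counted in $W_{i,j}$ but is not a witness. By Remark 2, every element of $F_{i,j}$ is false.

Let $k$ be a witness for $(i,j)$, and let $S$ be the run of column $j$ containing $k$. Then $k$ meets $S$. If $S$ is short or $(i,k)$ never becomes full, Step 1 tests $k$. Otherwise $k$ is counted in $W_{i,j}$, so $W_{i,j}>|F_{i,j}|$. In both cases $(i,j)$ is reported.

For the converse, note that the $Q$ records of a full entry refer to $Q$ different chains, since spans within a chain are disjoint. Hence, except with probability at most $n^2(1-\rho)^Q\le n^{-3}$, every full entry has a record on a sampled chain. Assume this event.

Let $k$ be false for $(i,j)$ and let $S$ be its run in column $j$. Choose a record $(i,k,S')$ with $S'$ on a sampled chain $Y$. Both spans contain $k$, so $(S,S')\in T(j,Y)$. By Remark 2 this pair is retrieved, and $k$ is inserted. Thus $F_{i,j}$ is exactly the set of false indices, and no pair without a witness is reported.

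We now bound the time, step by step.

*Step 1.* Keep the non-full positions of each chain of $A$ in a balanced search tree, so that each position visited in a segment creates a record. There are at most $Mn^2$ applications of Lemma 1, at most $M\tau n^2=Qn^2$ tests in short runs, and at most $Qn^2$ records. The time is $\tilde O(Qn^2)$. This includes sorting the records of full entries by $(i,S',k)$ for Step 4. The records do not depend on the random choices.

*Step 2.* A column has at most $n/\tau$ long runs. If the chain $Y$ has $u_Y$ long runs, Remark 1 gives $|T(j,Y)|\le n/\tau+mu_Y$. There are at most $mn$ chains and $\sum_Yu_Y\le n^2/\tau$. Summing over all chains, sampled or not, we obtain for each $j$
$$\sum_Y|T(j,Y)|\le\sum_Y(n/\tau+mu_Y)\le 2mn^2/\tau. \tag{1}$$
One table is built in $\tilde O(m+n/\tau+mu_Y)$ time. As $m\le n$ and $\tau\ge1$, the expected time is $\tilde O(\rho mn^3)=\tilde O(mn^3/Q)$.

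*Step 3.* By Fact 3, the time is $\tilde O(Pn^\omega)$.

*Step 4.* The expected number of table lookups is at most $\rho mn^3$. By (1) and Fact 2, the expected number of retrieved pairs is at most
$$n^2\cdot\frac{2mn^2}{\tau}\cdot\rho\cdot\tilde O(1/P)=\tilde O\Big(\frac{Mmn^4}{Q^2P}\Big).$$
For fixed $i,j,k$, there are at most $m$ runs $S$ of column $j$ whose span contains $k$, and at most $Q$ records of $(i,k)$. Each combination is visited with probability $\rho\cdot\tilde O(1/P)$. So the expected number of visits is $\tilde O(mn^3/P)$. Each lookup, retrieved pair and visit costs $O(\log n)$.

Set $P=Qn^{2-\omega}\le Q$. The total expected time is then
$$\tilde O\big(Qn^2+mn^{1+\omega}/Q+Mmn^{2+\omega}/Q^3\big).$$
For
$$Q=\big\lceil\max\{M,\ (Mmn^\omega)^{1/4},\ (mn^{\omega-1})^{1/2}\}\big\rceil$$
we have $P\ge2$, and the total is $\tilde O(Qn^2)$, as claimed.

Finally, $m\le\sqrt M$. Hence the second term of the maximum is at most $M$ when $M\ge n^{2\omega/5}$, and the third is at most $M$ when $M\ge n^{2(\omega-1)/3}$. The first condition implies the second because $\omega\le5/2$. ∎

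The next theorem accounts for the term $Mn^2$. The hardness result for matrices in [13] corresponds to the extreme case $m_a=1$, $m_b=n$.

**Theorem 2.** *Let $M\le n$. The $(\min,+)$ product of arbitrary $n\times M$ and $M\times n$ integer matrices reduces in $O(n^2)$ time to one product of $n\times n$ matrices whose rows and columns split into at most $m_a$ and $m_b$ non-decreasing chains, respectively. Consequently, an $O(Mn^{2-\epsilon})$-time algorithm for the restricted problem gives an $O(n^{3-\epsilon})$-time algorithm for the unrestricted one.*

*Proof.* After adding a constant, all entries lie in some range $[0,U]$. Write the inner index as $k=vm_a+w+1$, where $0\le v<m_b$ and $0\le w<m_a$. Define
$$a'_{i,k}=a_{i,k}+U(v-w),\qquad b'_{k,j}=b_{k,j}+U(w-v).$$
The sums $a_{i,k}+b_{k,j}$ are unchanged. In a row of $A'$, the entries with a fixed $w$ are non-decreasing in $v$, which gives $m_a$ chains. In a column of $B'$, the entries with a fixed $v$ are non-decreasing in $w$, which gives $m_b$ chains.

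Repeat the last column of $A'$ and the last row of $B'$ until the matrices are square. This preserves both the product and the numbers of chains. For the last statement, split the inner index of a square product into $\lceil n/M\rceil$ blocks. ∎

## 4 (min,+) convolution

For the algorithm, we may exchange the two vectors and reverse both of them. We thus assume that $m_b=m$, that the chains of $a$ are non-decreasing, and that those of $b$ are non-increasing. For an output $k$, Lemma 1 applies to $x_i=a_i$ and $y_i=b_{k-i}$. Accordingly, $i$ *meets* a run $S$ of $b$ *at* $k$ if
$$k-i\in span(S)\quad\text{and}\quad a_i+val(S)=c_k.$$

We cannot afford a separate table for every output. Instead, the algorithm in Fig. 2 samples *shifts* of chains, so that all outputs share the same tables. The parameters $Q,P,\tau,\rho$ and the terms short, long and full are as in Section 3.

---

**Input:** $a$ and $b$ with their chains, and targets $c_0,\dots,c_{2n-2}$.
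**Output:** the indices $k$ that have a witness.

1. For each $k$, each chain of $a$ and each chain of $b$, apply Lemma 1. If a run $S$ of $b$ is met at $k$, do the following.
   - If $S$ is short, test every $i\in\{0,\dots,n-1\}$ with $k-i\in S$ as a witness for $k$.
   - If $S$ is long, take every $i$ in the segment that is not yet full. Create the record $(i,k,S)$ and test $i$ as a witness for $k$.
2. Sample each pair $(\delta,Y)$, where $\delta$ is an integer with $|\delta|\le2n-2$ and $Y$ is a chain of $b$, independently with probability $\rho$. For each sampled pair, build a table $T(\delta,Y)$. It contains the pairs $(S,S')$ such that $S$ is a long run of $b$, $S'$ is a long run of $Y$, and $span(S)+\delta$ intersects $span(S')$. The key is $val(S)-val(S')$.
3. Independently choose a random prime $p\in[P,2P]$. For each $k$, compute the number $W_k$ of full indices $i$ such that $k-i$ belongs to a long run of $b$ and $a_i+b_{k-i}\equiv c_k\pmod p$.
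4. For each $k$, start with an empty set $F_k$. For each sampled $(\delta,Y)$ with $0\le k+\delta\le2n-2$, retrieve the pairs $(S,S')\in T(\delta,Y)$ whose key collides with $c_k-c_{k+\delta}$. For each retrieved pair, visit the records $(i,k+\delta,S')$ with $i$ full and $k-i\in span(S)$, and insert $i$ into $F_k$ if $k-i\in S$.
5. Report $k$ if Step 1 found a witness or $W_k>|F_k|$.

**Fig. 2.** An algorithm for the equality problem for vectors.

---

**Remark 3.** *For every record $(i,k+\delta,S')$ and every run $S$ of $b$,*
$$a_i+val(S)-c_k=\big(val(S)-val(S')\big)-\big(c_k-c_{k+\delta}\big).$$

**Theorem 3.** *Let $a$ and $b$ be $n$-dimensional vectors with polynomially bounded integer coordinates. Suppose that they split into at most $m_a$ and $m_b$ chains, non-decreasing in one vector and non-increasing in the other. Their $(\min,+)$ convolution can be computed, with error probability at most $1/n$, in expected time*
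$$\tilde O\big(Mn+(Mm)^{1/4}n^{1.5}\big).$$
*This is $\tilde O(Mn+M^{3/8}n^{1.5})$, and hence $\tilde O(Mn)$ for $M\ge n^{4/5}$.*

*Proof.* By Fact 1, it suffices to analyze the algorithm in Fig. 2. Call $i$ *false* for $k$ if it is counted in $W_k$ but is not a witness. By Remark 3, all elements of $F_k$ are false. A witness $i$ for $k$ meets the run containing $k-i$, so it is tested in Step 1 or counted in $W_k$. Hence every output with a witness is reported.

Fix an output $k$ and a full index $i$. The records $(i,k',S')$ give $Q$ different pairs consisting of the shift $k'-k$ and the chain of $S'$. The probability that none of these pairs is sampled is at most $n^{-5}$. So, except with probability at most $2n^{-3}$, one of them is sampled for every $k$ and every full $i$. Assume this event.

Let $i$ be false for $k$, and let $S$ be the run containing $k-i$. Choose a record $(i,k+\delta,S')$ whose pair $(\delta,Y)$ is sampled. The point $k+\delta-i$ lies in both $span(S)+\delta$ and $span(S')$, so $(S,S')\in T(\delta,Y)$. By Remark 3 this pair is retrieved, and $i$ is inserted. Thus $F_k$ is exactly the set of false indices, and all answers are correct.

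Implemented as in Theorem 1, Step 1 takes $\tilde O(M\tau n+Qn)=\tilde O(Qn)$ time. This includes sorting the records $(i,k',S')$ of full indices by $(k',S',i)$. Step 3 takes $\tilde O(Pn)$ time by Fact 3.

There are at most $4mn$ pairs $(\delta,Y)$. If $Y$ has $u_Y$ long runs, then $|T(\delta,Y)|\le n/\tau+mu_Y$ by Remark 1, and $\sum_Yu_Y\le n/\tau$. Summing over all pairs, sampled or not,
$$\sum_{\delta,Y}|T(\delta,Y)|\le\sum_{\delta,Y}(n/\tau+mu_Y)\le 8mn^2/\tau. \tag{2}$$
One table is built in $\tilde O(m+n/\tau+mu_Y)$ time. Step 2 and the table lookups in Step 4 therefore take $\tilde O(\rho mn^2)=\tilde O(mn^2/Q)$ expected time.

By (2) and Fact 2, the expected number of retrieved pairs is at most
$$2n\cdot\frac{8mn^2}{\tau}\cdot\rho\cdot\tilde O(1/P)=\tilde O\Big(\frac{Mmn^3}{Q^2P}\Big).$$
For fixed $i$ and $k$, there are at most $m$ runs whose span contains $k-i$, and at most $Q$ records of $i$. Each combination is visited with probability $\rho\cdot\tilde O(1/P)$. So the expected number of visits is $\tilde O(mn^2/P)$.

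With $P=Q$, the total expected time is
$$\tilde O\big(Qn+mn^2/Q+Mmn^3/Q^3\big).$$
Take $Q=\lceil\max\{M,(Mm)^{1/4}\sqrt n\}\rceil$. Then $Q^4\ge Mmn^2$ and $Q^2\ge mn$, so the total is $\tilde O(Qn)$. The remaining claims follow from $m\le\sqrt M$. ∎

We turn to the lower bound. A grid as in Theorem 2 accommodates a block of about $M$ arbitrary coordinates. We place the blocks so that different pairs of blocks contribute to different outputs. Each block can then be raised or lowered freely, which lets all blocks share the same chains.

**Theorem 4.** *Let $m_a,m_b\ge2$ and $M\le n/4$. There is an integer $N\ge\sqrt{Mn}/8$ with the following property. The $(\min,+)$ convolution of arbitrary $N$-dimensional integer vectors with coordinates in $[0,U]$, where $U\ge1$, reduces in $O(n)$ time to one convolution of $n$-dimensional vectors $a',b'$ with coordinates of absolute value at most $4UN$. The vector $a'$ splits into at most $m_a$ non-decreasing chains and $b'$ into at most $m_b$ non-increasing chains. These chains depend only on $n,m_a,m_b$.*

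*Proof.* Put
$$g=m_a-1,\quad h=m_b-1,\quad q=\Big\lfloor\sqrt{n/(4gh)}\Big\rfloor,\quad N=qgh.$$
Since $q\ge1$ and $gh\ge M/4$, we have $N\ge\sqrt{ngh}/4\ge\sqrt{Mn}/8$.

Write the indices of the given vectors $a$ and $b$ as
$$i=(uh+v)g+w,\qquad j=(u'h+v')g+w',$$
where $0\le u,u'<q$, $0\le v,v'<h$ and $0\le w,w'<g$. Assign to them the positions
$$\alpha(i)=4gh\,u+2gv+w,\qquad \beta(j)=4ghq\,u'+2gv'+w'.$$
Both maps are injective, with values below $4ghq^2\le n$. Define
$$a'_{\alpha(i)}=a_i+U(hu+v-w),\qquad b'_{\beta(j)}=b_j+U(v'-gu'-w').$$
These coordinates have absolute value at most $UN$. Set all other coordinates of $a'$ and $b'$ to $H=4UN$, and call them *fillers*.

For a fixed $w$, the positions $\alpha(i)$ are ordered by $hu+v$. The added term grows by $U$ at each step, so these positions form a non-decreasing chain of $a'$. For a fixed $v'$, the positions $\beta(j)$ are ordered by $gu'+w'$. The added term drops by $U$ at each step, so they form a non-increasing chain of $b'$. With one constant chain of fillers in each vector, we obtain $g+1=m_a$ and $h+1=m_b$ chains.

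Now consider an output position of the form
$$z=\alpha(i)+\beta(j)=4gh(u+qu')+2g(v+v')+(w+w').$$
Since $w+w'<2g$, $v+v'<2h$ and $u<q$, the number $z$ determines $u$, $u'$, $v+v'$ and $w+w'$. It therefore determines both
$$\kappa(z)=i+j\quad\text{and}\quad\sigma(z)=U\big(hu-gu'+(v+v')-(w+w')\big).$$
A sum involving a filler is at least $3UN$, whereas every other sum is at most $2UN$. Hence the convolution $c'$ of $a'$ and $b'$ satisfies
$$c'_z=\sigma(z)+\min\{a_i+b_j\mid\alpha(i)+\beta(j)=z\}. \tag{3}$$
The $k$-th coordinate of the convolution of $a$ and $b$ is thus the minimum of $c'_z-\sigma(z)$ over the positions $z$ of the above form with $\kappa(z)=k$. One pass over $c'$ computes all these minima. ∎

Shorter vectors can be padded with large entries, so the reduction covers every dimension up to $N$. In particular, the case $m_a=m_b=\Theta(\sqrt n)$ is already as hard as the unrestricted problem.

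*Example 1.* Let $m_a=m_b=3$ and $n=36$, so that $g=h=2$, $q=1$ and $N=4$. For $a=(2,0,3,1)$, $b=(1,3,0,2)$ and $U=3$, we get
$$a'=(2,-3,H,H,6,1,H,\dots),\qquad b'=(1,0,H,H,3,2,H,\dots).$$
Apart from the fillers, the chains of $a'$ are $(2,6)$ and $(-3,1)$, and those of $b'$ are $(1,0)$ and $(3,2)$. The positions with $\kappa(z)=2$ are $z=2$ and $z=4$. They give $c'_2-\sigma(2)=-3+6=3$ and $c'_4-\sigma(4)=5-3=2$. The smaller value is indeed $\min\{2+0,\,0+3,\,3+1\}=2$.

**Corollary 1.** *Fix $\mu_a,\mu_b\ge0$ with $\mu=\mu_a+\mu_b<1$, and let $m_a=\lceil n^{\mu_a}\rceil+1$ and $m_b=\lceil n^{\mu_b}\rceil+1$. Let $e$ be the infimum of the exponents of randomized algorithms for the problem in Theorem 3. Then*
$$\frac{\gamma}{2}(1+\mu)\ \le\ e\ \le\ \max\Big\{1+\mu,\ \frac32+\frac{3\mu}{8}\Big\}.$$
*Moreover, an $O((Mn)^{1-\epsilon})$-time algorithm for that problem gives an $O(N^{2-2\epsilon})$-time algorithm for the unrestricted $N$-dimensional problem with polynomially bounded entries.*

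*Proof.* The upper bound is Theorem 3. By Theorem 4, an unrestricted instance of dimension $N$ reduces to one restricted instance with $n=\Theta(N^{2/(1+\mu)})$, that is, with $Mn=\Theta(N^2)$. The entries remain polynomially bounded. The $O(n)$ cost of the reduction is absorbed by the time needed to write the output of that instance. ∎

Finally, we give an unconditional bound. A *$(\min,+)$ program* for a pair of decompositions is a straight-line program that applies the binary operations $\min$ and $+$ to input coordinates and earlier results. It may depend on the chains in any way, but it must compute the convolution of all integer vectors that are monotone on these chains in the prescribed directions.

Once its extreme witnesses are known, the algorithm of [13] is such a program, with at most $(2n-1)M$ additions. Our algorithm is not of this kind.

**Theorem 5.** *Let $m_a,m_b\ge2$ and $M\le n/4$. Every $(\min,+)$ program for the decompositions in Theorem 4 has at least $N^2\ge Mn/64$ additions.*

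*Proof.* By scaling, the program is correct for rational inputs. By continuity, it is then correct for the vectors $a',b'$ built with $U=1$ from any real $a,b\in[0,1]^N$. We regard the coordinates of $a$ and $b$ as variables.

A *derivation* of an output is a tree obtained by going backwards from it, choosing one operand of each minimum and both operands of each addition. Its value is the sum of its leaves, which is an affine function of the variables. Each output is the minimum of the values of its finitely many derivations.

Fix $(i,j)$ and let $z=\alpha(i)+\beta(j)$. Consider the open set where $a_i,b_j$ are close to $0$ and all other variables are close to $1$. On this set, (3) gives $c'_z=a_i+b_j+\sigma(z)$. Hence some derivation of $c'_z$ has exactly this affine function as its value.

Comparing linear parts shows that the non-filler leaves of this derivation are $a'_{\alpha(i)}$ and $b'_{\beta(j)}$, once each. Comparing constant terms shows that it has no filler leaves. The derivation therefore contains exactly one addition, which we denote by $G(i,j)$. It suffices to prove that $G$ is injective.

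Suppose that $G(i,j)=G(i',j')$ with $i\ne i'$; the case $j\neq j'$ is symmetric. Let $z'=\alpha(i')+\beta(j')$. One operand of this addition supplies the leaf $a'_{\alpha(i)}$ in the first derivation. Let $f$ be the leaf it supplies in the second derivation, and let $f'$ be the other leaf there. Thus $\{f,f'\}=\{a'_{\alpha(i')},b'_{\beta(j')}\}$. Exchanging the two subtrees at this operand yields two new derivations, so for all values of the variables
$$c'_z\le f+b'_{\beta(j)},\qquad c'_{z'}\le a'_{\alpha(i)}+f'.$$
Since $i\ne i'$, neither right-hand side is one of the sums in the definition of its output.

The constant terms of the two right-hand sides add up to $\sigma(z)+\sigma(z')$. So in one of the inequalities, with output $z^*$, the constant term is at most $\sigma(z^*)$. Set the variables on its right-hand side to $0$ and all others to $1$. The inequality gives $c'_{z^*}\le\sigma(z^*)$, whereas (3) gives $c'_{z^*}\ge\sigma(z^*)+1$. This is a contradiction. ∎
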